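# Correct Tree Search without Equal Leaves: Sharp Error Exponents for Action Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree search with a pre-trained value function picks one of $A$ root actions from exponentially many noisy leaf estimates. Hallak et al. corrected these estimates with a constant penalty (BCTS). At depth $d$ and a fixed gap-to-noise ratio, they bounded the probability of a sub-optimal action by a quantity of order $1/d$. Their theorem needs known noise levels and equal returns throughout each sub-tree. We improve both its *rate* and its *scope*. We first determine the error exponent of BCTS: it is of order $\sqrt d$, and no constant penalty achieves a larger order. We then introduce a correction, HCTS, that allows arbitrary returns and unknown, leaf-dependent noise levels in a known range. In the original setting its exponent is of order $A^{d-1}$. On general trees we compare it with an oracle that is told the unordered leaves of the optimal sub-tree. Given $\lambda$, HCTS attains the exponent $\lambda/2$, up to an explicit remainder, simultaneously on all trees where the oracle attains $\lambda$. We prove that the constant $1/2$ is the best possible.

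## 1 Introduction

Tree search (TS) lets a trained agent look ahead before it acts. The agent expands all action sequences of length $d$, scores the leaves with its value function, and moves towards the best one. Maximizing over noisy scores overestimates their value, most of all in states that were rare during training.

Hallak et al. [1] identified this effect and proposed Bellman-Corrected Tree Search (BCTS), which penalizes the root actions that leave the pre-trained policy. Their main guarantee [1, Thm. 3.5], derived with a Gumbel approximation, is

$$\Pr(\text{BCTS errs})\le\left(1+\frac{6d\log A\;\Delta^2}{\gamma^{2d}\pi^2(\sigma_o^2+\sigma_e^2)}\right)^{-1}.\tag{1}$$

Here $\Delta$ is the gap between root actions, $\gamma$ is the discount factor, and $\sigma_o,\sigma_e$ are the on-policy and off-policy noise levels. We address two limitations of (1).

The first is its rate. The search evaluates $A^d$ leaves, yet at a fixed gap-to-noise ratio the bound decays only like $1/d$. Part of this loss comes from the analysis and part from the algorithm, and we quantify both.

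The second is its scope. The theorem assumes that all leaves below a root action have the same return, so that only the first action matters. Without this assumption, BCTS can fail with probability tending to one on trees where reliable selection is possible. Our correction instead uses all the leaves of a sub-tree to compute a lower confidence bound on its best return. We call the resulting algorithm Hellinger-Corrected Tree Search (HCTS).

**Our Contributions.** (1) We replace the bound of [1] by a non-asymptotic exponential bound with an asymptotically exact exponent (Theorem 3.1). (2) We give a variational formula for the oracle's error on an arbitrary tree (Lemma 4.2). (3) Our main result bounds the error of HCTS on every tree in terms of the oracle's error (Theorem 4.4). (4) We show that the factor two that HCTS loses in the exponent is unavoidable (Theorem 4.5).

## 2 Preliminaries

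Consider a deterministic discounted MDP with $A\ge2$ actions, a pre-trained policy $\pi_o$, a root state $s$ and a depth $d\ge2$. Each root action $a$ has $n=A^{d-1}$ leaves. The *return* $q_{a,i}$ of leaf $i$ is the discounted reward along its path plus $\gamma^d$ times the value of its state. The $d$-step Q-function is $Q^{\pi_o}_d(s,a)=\max_i q_{a,i}$. Every array of returns arises in some MDP, since it can be placed in the last rewards.

A selection rule observes estimates $\hat q_{a,i}$. It *errs* if its action does not maximize $Q_d^{\pi_o}(s,\cdot)$.

**Assumption 1.** The estimates are independent, and $\hat q_{a,i}\sim\mathcal N(q_{a,i},\gamma^{2d}\sigma_a^2\tau_{a,i}^2)$. The numbers $\sigma_a>0$ and $\omega\ge1$ are known. The multipliers $\tau_{a,i}\in[1,\omega]$ are unknown.

**The flat model.** The setting of [1], including the independence used in its proofs, is the following special case. We have $\omega=1$, with $\sigma_a=\sigma_o$ for $a=\pi_o(s)$ and $\sigma_a=\sigma_e>\sigma_o$ otherwise. The $n$ on-policy leaves share one return, and the $n'=(A-1)n$ off-policy leaves share another. The two returns differ by $\Delta>0$, and we write $x=\Delta/(\gamma^d\sigma_e)$.

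**BCTS.** Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. Put
$$u_k=\Phi^{-1}(1-1/k),\qquad b_k=(1-\gamma_{\rm EM})u_k+\gamma_{\rm EM}u_{ek},$$
where $\gamma_{\rm EM}$ is the Euler–Mascheroni constant. BCTS subtracts $\gamma^d(\sigma_eb_{n'}-\sigma_ob_n)$ from all off-policy estimates and follows the largest result.

Throughout, $C$ denotes an absolute constant that may change between occurrences. Proofs are in Appendix A.

## 3 The Limits of a Constant Penalty

We begin with BCTS itself.

**Theorem 3.1.** *Consider the flat model with $n\ge3$, and let $u=u_n$ and $\bar u=u_{en'}$.*

*(i) BCTS errs with probability at most $6\exp\left(-(1-2/u^2)(ux+x^2/2)\right)$.*

*(ii) If $\pi_o(s)$ is optimal, BCTS errs with probability at least $\frac1{22}\exp\left(-(\bar u+1)x-x^2/2\right)$.*

*(iii) With any constant in place of the BCTS penalty, the error probability is at least $\frac18\exp\left(-2(\bar u+1)x-2x^2\right)$ for one of the two signs of the gap.*

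For fixed $A$, both $u$ and $\bar u$ are asymptotic to $\sqrt{2d\log A}$. The worst-case error exponent of BCTS is therefore
$$(1+o(1))\left(x\sqrt{2d\log A}+x^2/2\right)+O(1),$$
uniformly in $x$. By (iii), tuning the penalty can at most double the leading term. A larger improvement needs a different kind of correction.

## 4 Solving Action Selection on Arbitrary Trees

From here on we use only Assumption 1. We first measure how hard a given tree is, and then construct a rule that competes with this measure.

### 4.1 Analysis of an oracle

A *profile* is a list $\vartheta=(\theta_i,\tau_i)_{i\le n}$ of points in $\mathbb R\times[1,\omega]$. A *sample* from it is a vector $Y$ with independent coordinates $Y_i\sim\mathcal N(\theta_i,\tau_i^2)$.

Fix a level $t<\max_i\theta_i$. An oracle that knows $\vartheta$ and $t$ receives two independent samples in unknown order. One comes from a permutation of $\vartheta$. The other comes from an arbitrary profile whose means are all at most $t$. Let $\eta=\eta(\vartheta,t)$ be the minimax probability of misidentifying which is which. We also define

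$$R=\max_i\theta_i-\min\{t,\min_i\theta_i\},\qquad \Gamma=\omega R\log^{3/2}n+\omega^2\log^3n.\tag{2}$$

For a tree with at least one sub-optimal action, fix an optimal action $a^*$ and let $v$ be the largest value of a sub-optimal action. The quantities $\eta,R,\Gamma$ *of the tree* are those of
$$\theta_i=\frac{q_{a^*,i}}{\gamma^d\sigma_{a^*}},\qquad\tau_i=\tau_{a^*,i},\qquad t=\frac{v}{\gamma^d\sigma_{a^*}}.$$

Suppose another action $b$ has $\sigma_b=\sigma_{a^*}$, as any two off-policy actions do in [1]. Then every selection rule gives a test for the oracle: rescale the two samples, place them below $a^*$ and $b$, and simulate the other leaves with return $v$. So no rule has worst-case error below $\eta$ over the trees with this unordered optimal profile and competitors of value at most $v$.

The oracle's error can be extremely small.

**Proposition 4.1.** *Suppose that at least $m\ge1$ of the $\theta_i$ are at least $t+x$, where $x>0$.*

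*(i) We have $\eta\le\binom nm\exp\left(-mx^2/(4\omega^2)\right)$.*

*(ii) If $\omega=1$, then $\eta\le\exp(-ne^{-22J})$, where $J=\max\{\Lambda,\Lambda^{4/3}x^{-2/3}\}$ and $\Lambda=\log(8n/m)$.*

To describe $\eta$ in general we use Gaussian mixtures. Let $\varphi_{\mu,\tau}$ be the density of $\mathcal N(\mu,\tau^2)$, and let $f_G=\int\varphi_{\mu,\tau}\,G(d\mu,d\tau)$. Write $\mathcal G(I)$ for the probability measures on $I\times[1,\omega]$, and set $\mathcal G_t=\mathcal G((-\infty,t])$. The Hellinger affinity of $H$ to the level $t$ is
$$\rho_t(H)=\sup_{G\in\mathcal G_t}\int\sqrt{f_Hf_G}.$$
For positive weights $w_1,\dots,w_n$ with sum $n$, let $H_w$ put mass $w_i/n$ on $(\theta_i,\tau_i)$. Define

$$\Xi=\inf_w\frac{\rho_t(H_w)^{2n}}{\prod_iw_i}.\tag{3}$$

**Lemma 4.2.** *For every profile and every $t<\max_i\theta_i$, we have $e^{-C\Gamma}\,\Xi\le\eta\le\Xi$.*

Thus $-\log\Xi$ is the oracle's exponent up to an additive $C\Gamma$. For bounded $R$ and $\omega$ this remainder is $O(d^3\log^3A)$, whereas the exponent can be of order $A^{d-1}$.

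### 4.2 HCTS: Hellinger-Corrected Tree Search

HCTS has one parameter, $\delta\in(0,1)$. For $y\in\mathbb R^n$, write $f^\otimes(y)=\prod_if(y_i)$ and set
$$z=\omega\sqrt{2\log(n/\delta)},\qquad I(y)=[\min_iy_i-z,\ \max_iy_i+z],\qquad L_t(y)=\sup_{G\in\mathcal G_t}f_G^\otimes(y).$$
We measure the evidence that some mean exceeds $t$ by

$$S_t(y)=\sup_{H\in\mathcal G(I(y))}\ \frac1{\rho_t(H)^n}\sqrt{\frac{f_H^\otimes(y)}{L_t(y)}}.\tag{4}$$

The threshold must pay for the supremum over $H$. For a length $W$, put
$$k(W)=\left\lfloor W\sqrt{\log4n}+4\log4n\right\rfloor+1,\qquad N(W)=8(n+1)^{k(W)}.$$
The corrected maximum of $y$ is

$$\hat t(y)=\sup\left\{t:\ S_t(y)\ge N\big(|I(y)|+4z\big)/\delta\right\},\tag{5}$$

and HCTS selects
$$\pi_d^{\rm HCTS}(s)\in\arg\max_a\ \gamma^d\sigma_a\,\hat t\left(\frac{\hat q_{a,1}}{\gamma^d\sigma_a},\dots,\frac{\hat q_{a,n}}{\gamma^d\sigma_a}\right).$$
It uses the same leaf evaluations as BCTS. It is given neither the profile, the gap, nor the range $R$.

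The next lemma controls overestimation and underestimation.

**Lemma 4.3.** *Let $Y$ be a sample from any profile. Then $\Pr(\hat t(Y)>\max_i\theta_i)\le2\delta$. Moreover, for every $t<\max_i\theta_i$,*
$$\Pr(\hat t(Y)\le t)\le\delta+N(R+8z)^2\,\Xi/\delta.$$

Together with Lemma 4.2, it gives our main result.

**Theorem 4.4.** *Under Assumption 1, for every tree with a sub-optimal action and every $\delta\in(0,1)$,*

$$\Pr\left(\pi_d^{\rm HCTS}(s)\notin\arg\max_aQ_d^{\pi_o}(s,a)\right)\le2A\delta+\frac\eta\delta\exp\left(C\Gamma+C\sqrt{\Gamma\log(1/\delta)}\right).\tag{6}$$

Up to the remainder, the two terms balance at $\delta=\sqrt\eta$. HCTS thus achieves half the oracle's exponent, at the same noise level. No rule guarantees a larger fraction.

**Theorem 4.5.** *Let $\omega=1$, and let the $\sigma_a$ be arbitrary. Let $n\to\infty$, with $\lambda>0$ and $R_0$ depending on $n$ so that $3\sqrt\lambda\le R_0=o(\lambda/\log^{3/2}n)$. Let $\mathcal C$ be the class of all trees with $\eta\le e^{-\lambda}$ and $R\le R_0$. Then*
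$$\inf_{\text{rules}}\ \sup_{\mathcal C}\ \Pr(\text{the rule errs})=e^{-(1+o(1))\lambda/2}.$$
*HCTS with $\delta=e^{-\lambda/2}$ attains this rate.*

### 4.3 Comparison with BCTS

**Flat trees.** Here $R=\Delta/(\gamma^d\sigma_{a^*})\ge x$, and Proposition 4.1(i) with $m=n$ gives $\eta\le e^{-nR^2/4}$. By (6), HCTS errs with probability at most $3A\delta$ once
$$x^2\ge C\,\frac{\log(1/\delta)+\log^3n}{A^{d-1}}.$$
To certify a small error $\delta$, the bound (1) requires $x^2$ of order $1/(\delta d\log A)$. For fixed $A,x,\sigma_o,\sigma_e$ and growing $d$, the guarantees are as follows.

| Rule and analysis | Error probability |
|---|---|
| BCTS, bound (1) | $O(1/d)$ |
| BCTS, Theorem 3.1 (worst case) | $\exp\left(-(1+o(1))\,x\sqrt{2d\log A}\right)$ |
| HCTS with $\delta=e^{-nx^2/8}$ | at most $\exp\left(-(1-o(1))\,x^2A^{d-1}/8\right)$ |

If a tree is known to be flat, averaging its leaves also gives an exponent of order $n$. HCTS reaches this order without that knowledge. For fixed $\omega>1$, the last row holds with $x/\omega$ in place of $x$.

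**Trees in which later actions matter.** Keep the noise model of [1], fix $A\ge3$, and measure returns in units of $\gamma^d\sigma_e$. Below one off-policy action, give return $1$ to $m=nA^{-\lceil d^{2/3}\rceil}$ leaves and return $-d$ to the rest. Give return $0$ to all other leaves of the tree.

The largest estimate below the optimal action is $1+\sqrt{2\log m}+o_P(1)$. Below another off-policy action it is $\sqrt{2\log n}+o_P(1)$, which is larger by order $d^{1/6}$. Both actions receive the same penalty, so BCTS errs with probability tending to one.

In contrast, Proposition 4.1(ii) applies with $J=O(d^{8/9})$, and $\Gamma=O(d^3)$. With $\delta=\exp(-ne^{-22J}/2)$, HCTS errs with probability at most $\exp(-A^{(1-o(1))d})$.

## 5 Related work

We know of no earlier sharpening of (1). The bias of a maximum is a classical concern in reinforcement learning [2], and selection by lower confidence bounds is standard in offline learning [3]. HAVER [4] gives instance-dependent bounds on the squared error of estimating a maximal mean. Shi and Barber [5] adapt confidence intervals to the number of plausible winners. The methods of [6, 7] draw fresh samples adaptively, whereas a fixed value network supplies one estimate per leaf.

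The closest statistical work is by Carpentier, Delattre, Roquain and Verzelen [8]. When at least $m$ of $n$ Gaussian means attain the extreme value and $m\le n/2$, they show that the minimax rate for estimating it is $\log^2(n/m)/\log^{3/2}n$, and they adapt to $m$. This rate corresponds to $J\asymp\log n$. Our Proposition 4.1(ii) is a bounded variant of their Chebyshev construction. Their guarantees hold up to constants in the worst case over a class. Theorems 4.4 and 4.5 concern individual profiles and the exact constant in the exponent.

Our analysis borrows several ideas. Tests between convex sets based on Hellinger affinity are due to Le Cam and Birgé [9, 10]. Asking for a fraction of an oracle's exponent follows Feder and Merhav [11], and competitive analysis of symmetric problems appears in [12]. The AM–GM step (10) is used for e-values in [13]. Han and Niles-Weed [14] compare permutation mixtures with product measures, and the proof of Lemma A.3 follows their approach to permanents. Low-rank permanent bounds are known [15], including a sharp one by Lavi [16], so we claim no novelty for that lemma. The monomial count in Lemma A.2 is the one used by Barvinok [17].

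## 6 Discussion

A constant penalty can offset the bias of a maximum, but it ignores nearly all the information in the leaves. HCTS uses this information and achieves the best fraction of the oracle's exponent that can be guaranteed across trees.

The results have several limitations. As in [1], the errors are independent and Gaussian. We do not analyze the practical version of BCTS, which estimates noise levels from Bellman errors. Our benchmark takes the worst arrangement of the leaves, so a rule could do better by exploiting known similarity between siblings. Finally, the contribution is statistical. We give no efficient algorithm for (4) and no experiments, and the remainder in (6) is too large to be informative on shallow trees.

**Broader Impact.** Bounds on the probability of a wrong action can support the deployment of pre-trained agents, provided the noise model is checked first.

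## A Theory: Proofs

### A.1 Proof of Theorem 3.1

Integrating the standard bounds $y\le\phi(y)/\bar\Phi(y)\le y+1$, valid for $y\ge0$, gives

$$e^{-(w+1)y-y^2/2}\le\frac{\bar\Phi(w+y)}{\bar\Phi(w)}\le e^{-wy-y^2/2}\qquad(w,y\ge0).\tag{7}$$

Let $X$ be the maximum of $k\ge n$ independent standard normals. By (7), we have $u\le u_k\le b_k\le u_{ek}\le u_k+1/u$. Define the convex function $\psi(y)=uy_++y_+^2/2$. A union bound gives

$$\Pr(X\ge b_k+y)\le e^{-\psi(y)}.\tag{8}$$

For the lower tail, the function $h=\phi/\Phi$ is convex [18]. It satisfies $h'(y)=-h(y)(y+h(y))$ and $kh(u_k)\ge u$. Its tangent at $u_k$ therefore gives $kh(u_k-y)\ge u+u^2y$ for $y\ge0$. Since $h=(\log\Phi)'$ and $\Phi(u_k)^k\le e^{-1}$,
$$\Pr(X\le u_k-y)\le e^{-1-uy-u^2y^2/2}.$$
Integrating this tail yields

$$\mathbb Ee^{(u+x)(b_k-X)_+}\le e^{1+x/u}\left(1+\frac{u+x}e\int_0^\infty e^{xy-u^2y^2/2}dy\right)\le2e^{1+2x/u+x^2/(2u^2)}.\tag{9}$$

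(i) The leaves form an on-policy group and an off-policy group. Let $\xi$ and $\xi'$ be the variables $X-b_k$ for the standardized noise of the optimal and the sub-optimal group, respectively. Write $\xi_-=\max(-\xi,0)$.

Both noise levels are at most $\sigma_e$. Hence, when $\xi_-<x$, an error forces $\xi'\ge x-\xi_-$. By independence, (8) and convexity,
$$\Pr(\text{error})\le\mathbb Ee^{-\psi(x-\xi_-)}\le e^{-\psi(x)}\,\mathbb Ee^{(u+x)\xi_-}.$$
Apply (9), and note that $2x/u+x^2/(2u^2)\le2\psi(x)/u^2$.

(ii) Let $X_o$ and $X_e$ be the maxima of the standardized on-policy and off-policy noise. We use $\Pr(X\le u_k)\ge1/4$, and $\Pr(X>y)\ge k\bar\Phi(y)/2$ for $y\ge u_k$. BCTS errs if $X_o\le u_n$ and $X_e>\bar u+x$. By (7), this has probability at least $(8e)^{-1}e^{-(\bar u+1)x-x^2/2}$.

(iii) Let the penalty be $\gamma^dc$, and put $D=\sigma_eX_e-\sigma_oX_o$. For one sign of the gap the rule errs when $D>c+\sigma_ex$. For the other it errs when $D<c-\sigma_ex$. Set $c_0=\sigma_eu_{n'}-\sigma_ou_n$ and $y=2\sigma_ex/(\sigma_o+\sigma_e)\le2x$.

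If $c+\sigma_ex\le c_0+\sigma_ey$, the first error occurs on $\{X_e>u_{n'}+y,\ X_o\le u_n\}$. Otherwise $c-\sigma_ex>c_0-\sigma_oy$, and the second occurs on $\{X_o>u_n+y,\ X_e\le u_{n'}\}$. Each event has probability at least $\frac18e^{-(\bar u+1)y-y^2/2}$. ∎

### A.2 Proof of Proposition 4.1

(i) Choose the sample whose $m$ largest entries have the larger sum. Fix $m$ coordinates of the correct sample with means at least $t+x$. An error requires some $m$ entries of the competing sample to have a sum at least as large as these. For each of the $\binom nm$ subsets, the difference of sums is Gaussian with mean at most $-mx$ and variance at most $2m\omega^2$. A union bound finishes the proof.

(ii) Translate so that $t=0$. Put $\kappa=\min\{1,(x^2/\Lambda)^{2/3}\}$, so that $J=\Lambda/\sqrt\kappa>2$, and let $k=\lceil3J/2\rceil\le2J$. With $T_k$ the Chebyshev polynomial, define
$$B(\mu)=\frac2\pi\int_0^{\kappa\mu/x}\frac{\sin^2y}{y^2}dy,\qquad F(\mu)=T_k(1+B(\mu)).$$

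The function $B$ is odd and increasing, with $|B|\le1$ and $B(x)\ge\frac2\pi\kappa\sin^21\ge\frac49\kappa$. Consequently $-1\le F\le4^k$ on $\mathbb R$, and $F\le1$ on $(-\infty,0]$. Since $\cosh\sqrt b\le1+b$ for $b\in[0,1]$,
$$F(\mu)\ge\cosh\left(\tfrac23k\sqrt\kappa\right)\ge e^\Lambda/2=4n/m\qquad(\mu\ge x).$$

The function $F$ is entire, of exponential type at most $\Omega=2k\kappa/x$. Moreover,
$$\Omega^2/2\le8J\Lambda\kappa^{3/2}/x^2\le8J.$$
Bernstein's inequality [19] for such functions gives $\|F^{(j)}\|_\infty\le\Omega^j\|F\|_\infty$ on $\mathbb R$. Hence
$$h=\sum_{j\ge0}\frac{(-1/2)^j}{j!}F^{(2j)}\quad\text{satisfies}\quad\|h\|_\infty\le4^ke^{\Omega^2/2}\le e^{11J}.$$
For standard normal $Z$, Taylor expansion gives $\mathbb EF^{(2j)}(\mu+Z)=\sum_lF^{(2j+2l)}(\mu)/(2^ll!)$. The resulting double series converges absolutely, and the binomial theorem reduces it to $\mathbb Eh(\mu+Z)=F(\mu)$.

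Choose the sample with the larger $\sum_ih(Y_i)$. This sum has mean at least $3n$ for the correct sample and at most $n$ for its competitor. Hoeffding's inequality for the $2n$ summands bounds the error by $\exp(-n/\|h\|_\infty^2)$. ∎

### A.3 Auxiliary lemmas

We first record three simple facts. If $Y$ is a sample from $\vartheta$ and $g\ge0$, then AM–GM applied to the numbers $w_i\mathbb Eg(Y_i)$ gives

$$\mathbb Eg^\otimes(Y)\le\frac{\left(\int gf_{H_w}\right)^n}{\prod_iw_i}.\tag{10}$$

Next, obtain $G$ from $H$ by moving all means to $t$. Joint concavity of the affinity gives

$$\rho_t(H)\ge\int e^{-(\mu-t)^2/8}\,H(d\mu,d\tau).\tag{11}$$

Finally, if an interval $I$ contains $t$, moving the means of $G\in\mathcal G_t$ that lie left of $I$ to its left endpoint can only increase $f_G$ on $I$. We call this *projecting* $G$.

**Lemma A.1.** *Let $I$ be a closed interval of length at most $W$. There is a kernel $K(y;\mu,\tau)=\sum_l\alpha_l(y)\beta_l(\mu,\tau)$, with at most $k(W)$ terms and positive bounded continuous factors, such that*
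$$\left|\frac{K(y;\mu,\tau)}{\varphi_{\mu,\tau}(y)}-1\right|\le\frac1{2n}\qquad(y,\mu\in I,\ \tau\in[1,\omega]).$$
*In particular, a product of $n$ such ratios $K/\varphi$ lies in $[1/2,2]$.*

*Proof.* We have
$$\varphi_{\zeta,\sqrt{1/2}}(y)\,\varphi_{\mu,\sqrt{\tau^2-1/2}}(\zeta)=\varphi_{\mu,\tau}(y)\,\chi(\zeta),$$
where $\chi$ is a Gaussian density with mean between $y$ and $\mu$ and variance in $[1/4,1/2]$. Put $b=\sqrt{\log4n}$. Define $K$ as $1/b$ times the sum of the left side over the points $\zeta\in b^{-1}\mathbb Z$ within distance $2b$ of $I$. There are at most $k(W)$ such points.

Poisson summation gives
$$\Big|\frac1b\sum_{\zeta\in b^{-1}\mathbb Z}\chi(\zeta)-1\Big|\le2\sum_{j\ge1}e^{-\pi^2j^2b^2/2}\le\frac1{4n}.$$
The tails of $\chi$ are monotone and $2b-1/b\ge b$. So the omitted points contribute at most $\Pr(|\mathcal N(0,1/2)|>b)\le1/(4n)$. ∎

The next lemma dominates any family of mixtures by a few of its own members.

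**Lemma A.2.** *Let $I$ be as above, and let $\mathcal F$ be a nonempty family of positive measures on $I\times[1,\omega]$ with uniformly bounded masses. There are finitely many $G_1,\dots,G_M\in\mathcal F$ such that*
$$\sup_{G\in\mathcal F}\sqrt{f_G^\otimes(y)}\le\frac{N(W)}M\sum_{j=1}^M\sqrt{f_{G_j}^\otimes(y)}\qquad(y\in I^n).$$

*Proof.* Write $\beta_l(G)=\int\beta_l\,dG$. The product $P_G(y)=\prod_i\sum_l\alpha_l(y_i)\beta_l(G)$ is a polynomial in the $\beta_l(G)$. It has $M\le(n+1)^{k(W)}$ monomials, whose coefficients are nonnegative and depend only on $y$.

For the $j$th monomial, choose $G_j\in\mathcal F$ at which it is at least half its supremum over $\mathcal F$. Then $P_G\le2\sum_jP_{G_j}$ for all $G\in\mathcal F$. By Lemma A.1, $f_G^\otimes\le8\sum_jf_{G_j}^\otimes$ on $I^n$. Take square roots and use $\sqrt8\le N(W)/M$. ∎

**Lemma A.3.** *If an $n\times n$ matrix $K$ has positive entries and rank at most $k$, then*
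$$\frac{\operatorname{per}K}{n!}\le(n+1)^k\prod_i\Big(\frac1n\sum_jK_{ij}\Big).$$

*Proof.* By Sinkhorn's theorem [20], $K_{ij}=\alpha_iD_{ij}\beta_j$ with $\alpha_i,\beta_j>0$ and $D$ doubly stochastic. Weighted AM–GM gives $\prod_i\sum_jK_{ij}\ge\prod_i\alpha_i\prod_j\beta_j$. It therefore suffices to prove the claim for $D$.

Since $\|D\|_{\rm op}\le1$, we can write $D=UV^\top$ with real $n\times k$ matrices of operator norm at most $1$. Let $\zeta$ be a standard complex Gaussian vector in $\mathbb C^k$. Wick's formula and AM–GM give
$$\operatorname{per}D=\mathbb E\prod_i(U\zeta)_i\overline{(V\zeta)_i}\le\frac{\mathbb E\|\zeta\|^{2n}}{n^n}=\frac{n!}{n^n}\binom{n+k-1}n\le\frac{n!}{n^n}(n+1)^k.\qquad∎$$

### A.4 Proof of Lemma 4.2

**Upper bound.** Fix $w$, and write $H=H_w$ and $\rho=\rho_t(H)$. Sub-probability measures on $(-\infty,t]\times[1,\omega]$ form a vaguely compact set. On it, $G\mapsto\int\sqrt{f_Hf_G}$ is continuous by dominated convergence. So a maximizer $G$ exists, and it has mass one by scaling.

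Put $g=\sqrt{f_H/f_G}$, and perturb $G$ towards a point mass at $(\mu,\tau)$ with $\mu\le t$. The difference quotients of the square root are monotone, so optimality and monotone convergence give $\int g\varphi_{\mu,\tau}\le\rho$.

Choose the sample with the larger $g^\otimes$. If $Y$ is the correct sample and $Y'$ its competitor, Markov's inequality and (10) bound the error by
$$\mathbb Eg^\otimes(Y')\cdot\mathbb E\frac1{g^\otimes(Y)}\le\frac{\rho^{2n}}{\prod_iw_i}.$$
Taking the infimum over $w$ gives $\eta\le\Xi$.

**Lower bound.** We find a competitor such that, after a change of measure, the two samples become a permutation mixture and its i.i.d. counterpart.

*Step 1: restriction to an interval.* Enlarge $[\max_i\theta_i-R,\ \max_i\theta_i]$ by $\omega(R+2\sqrt{\log2n})$ on each side. Call the result $I$ and its length $W$. By Cauchy–Schwarz, a Gaussian tail bound and (11), for all $w$ and all $G\in\mathcal G_t$,
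$$\int_{I^c}\sqrt{f_{H_w}f_G}\le\frac{e^{-R^2/4}}{2n}\le\frac{\rho_t(H_w)}{2n}.$$
Let $\mathcal G'=\mathcal G(I\cap(-\infty,t])$. Projecting $G$ shows that

$$\sup_{G\in\mathcal G'}\int_I\sqrt{f_{H_w}f_G}\ge\left(1-\frac1{2n}\right)\rho_t(H_w).\tag{12}$$

*Step 2: choice of the competitor.* Write $\varphi_i=\varphi_{\theta_i,\tau_i}$. For $c\in\mathbb R^n$ and $G\in\mathcal G'$, define
$$\Psi(c,G)=2n\log\int_I\sqrt{f_G\cdot\frac1n\sum_ie^{c_i}\varphi_i}\ -\ \sum_ic_i.$$
Adding a constant to all $c_i$ leaves $\Psi$ unchanged. Hence (12) gives $\inf_c\sup_G\Psi\ge\log(\Xi/4)$.

The function $\Psi$ is continuous and convex in $c$, because sums, square roots and integrals preserve log-convexity. It is concave and weakly continuous in $G$, and $\mathcal G'$ is convex and compact. Sion's theorem [21] lets us exchange the infimum and supremum. By compactness, there is then $G\in\mathcal G'$ with $\Psi(c,G)\ge\log(\Xi/4)$ for all $c$.

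Fix this $G$, and normalize $w_i=e^{c_i}$ to have sum $n$. The integral in $\Psi$ stays bounded away from zero, while $-\sum_ic_i\to\infty$ if some $w_i\to0$. So a minimizer $w$ exists. Put
$$g=\sqrt{f_{H_w}/f_G},\qquad\rho=\int_I\sqrt{f_{H_w}f_G},\qquad\nu_i=\frac{w_i\varphi_i}{\rho g}.$$
The equations $\partial\Psi/\partial c_i=0$ say that each $\nu_i$ is a probability density on $I$. Their average is $\nu=gf_G/\rho$. We also have $\rho^{2n}/\prod_iw_i\ge\Xi/4$.

*Step 3: change of measure.* Let
$$p(y)=\frac{\operatorname{per}(\varphi_j(y_i))}{n!},\qquad\tilde p(y)=\frac{\operatorname{per}(\nu_j(y_i))}{n!}.$$
Then $p$ is the density of a sample from a uniformly random permutation of $\vartheta$, and $\tilde p$ is a probability density on $I^n$. On $I^n$,
$$p=\frac{\rho^n}{\prod_iw_i}\,g^\otimes\tilde p,\qquad f_G^\otimes=\frac{\rho^n\nu^\otimes}{g^\otimes}.$$

The matrix $(\nu_j(y_i))$ is a row and column scaling of $(\varphi_j(y_i))$. Lemmas A.1 and A.3 therefore give $\tilde p\le4(n+1)^{k(W)}\nu^\otimes\le N(W)\nu^\otimes$. Writing $\ell=\log g^\otimes$, we obtain for $y,y'\in I^n$

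$$\min\{p(y)f_G^\otimes(y'),\ f_G^\otimes(y)p(y')\}\ge\frac{\Xi}{4N(W)}\,e^{-|\ell(y)-\ell(y')|}\,\tilde p(y)\tilde p(y').\tag{13}$$

On $I$, both $\sqrt{2\pi}f_G$ and $\sqrt{2\pi}f_{H_w}$ lie in $[e^{-W^2/2}/\omega,\,1]$. Since $W\ge4\omega$, this gives $|\ell|\le nW^2/2$. The range of $\ell$ is thus covered by at most $2nW^2$ unit intervals. Two independent draws from $\tilde p$ put $\ell$ in the same interval with probability at least $1/(2nW^2)$.

The density $f_G^\otimes$ is a mixture of admissible competitors. Minimax risk is at least Bayes risk, so $\eta$ is at least half the integral of the left side of (13). Therefore
$$\eta\ge\frac{\Xi}{16e\,nW^2N(W)}.$$
Finally, $W\le C\omega(R+\sqrt{\log n})$, and for every length $W$,

$$\log N(W)\le C\left(W+\sqrt{\log n}\right)\log^{3/2}n.\tag{14}$$

The denominator is therefore at most $e^{C\Gamma}$. ∎

### A.5 Proof of Lemma 4.3

Both $L_t(y)$ and $\rho_t(H)$ are positive and nondecreasing in $t$. They are also continuous in $t$, since changing $t$ translates the family $\mathcal G_t$. Hence $S_t(y)$ is nonincreasing and lower semicontinuous in $t$. It tends to infinity as $t\to-\infty$, and it is at most $1$ to the right of $I(y)$. It follows that $\hat t(y)$ is finite. Moreover, $S_t(y)$ is at least the threshold in (5) when $\hat t(y)>t$, and at most that threshold when $\hat t(y)\le t$.

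The event $\mathcal B=\{|Y_i-\theta_i|\le z\text{ for all }i\}$ has probability at least $1-\delta$. Put $I_0=[\min_i\theta_i-2z,\ \max_i\theta_i+2z]$. On $\mathcal B$, the interval $I(Y)$ contains every $\theta_i$ and is contained in $I_0$. Hence

$$|I_0|\le|I(Y)|+4z\le\max_i\theta_i-\min_i\theta_i+8z.\tag{15}$$

**Overestimation.** Let $t=\max_i\theta_i$, and let $\bar H\in\mathcal G_t$ be $H_w$ with all weights equal to $1$. Apply Lemma A.2 to the family $\{H/\rho_t(H)^2:H\in\mathcal G(I_0)\}$, whose masses are bounded by (11). Since $L_t\ge f_{\bar H}^\otimes$, we obtain deterministic $H^{(1)},\dots,H^{(M)}$ such that, on $\mathcal B$,
$$S_t(Y)\le N(|I_0|)\cdot\frac1M\sum_j\frac1{\rho_t(H^{(j)})^n}\sqrt{\frac{f_{H^{(j)}}^\otimes(Y)}{f_{\bar H}^\otimes(Y)}}.$$

By (10), each summand has expectation at most $1$. By (15), their average is at least $1/\delta$ on $\mathcal B\cap\{\hat t(Y)>t\}$. Markov's inequality bounds the probability of this event by $\delta$. Adding $\Pr(\mathcal B^c)$ proves the first claim.

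**Underestimation.** Let $t<\max_i\theta_i$ and $N=N(R+8z)$. On $\mathcal B$, the interval $[\max_i\theta_i-R-z,\ \max_i\theta_i+z]$ contains $t$ and every $Y_i$. Projecting onto it and applying Lemma A.2 gives deterministic $G_1,\dots,G_M\in\mathcal G_t$ with
$$\sqrt{L_t(Y)}\le\frac NM\sum_j\sqrt{f_{G_j}^\otimes(Y)}\qquad\text{on }\mathcal B.$$

Fix weights $w$. On $\mathcal B$, the measure $H_w$ is admissible in (4), and the threshold is at most $N/\delta$ by (15). Hence, on $\mathcal B\cap\{\hat t(Y)\le t\}$,
$$1\le\frac N\delta\,\rho_t(H_w)^n\sqrt{\frac{L_t(Y)}{f_{H_w}^\otimes(Y)}}\le\frac{N^2}\delta\,\rho_t(H_w)^n\cdot\frac1M\sum_j\sqrt{\frac{f_{G_j}^\otimes(Y)}{f_{H_w}^\otimes(Y)}}.$$

By (10), each summand has expectation at most $\rho_t(H_w)^n/\prod_iw_i$. The event therefore has probability at most $N^2\rho_t(H_w)^{2n}/(\delta\prod_iw_i)$. Take the infimum over $w$ and add $\Pr(\mathcal B^c)$. ∎

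### A.6 Proof of Theorem 4.4

If HCTS errs, then either some sub-optimal action has a corrected value above its true value, or the corrected value of $a^*$ is at most $v$. By Lemma 4.3, this has probability at most
$$2(A-1)\delta+\delta+N(R+8z)^2\,\Xi/\delta.$$
Lemma 4.2 gives $\Xi\le e^{C\Gamma}\eta$. By (14) and the definition of $z$,
$$\log N(R+8z)\le C\left(R+\omega\sqrt{\log n}+\omega\sqrt{\log(1/\delta)}\right)\log^{3/2}n\le C\Gamma+C\sqrt{\Gamma\log(1/\delta)}.$$
This proves (6). ∎

### A.7 Proof of Theorem 4.5

The hypotheses imply $\log^3n=o(\lambda)$. Hence $\Gamma=o(\lambda)$ uniformly on $\mathcal C$, and $\log A\le\log n=o(\lambda)$. Theorem 4.4 with $\delta=e^{-\lambda/2}$ gives the upper bound.

For the lower bound, choose distinct actions $a,b$ with $\sigma_b\le\sigma_a$. Put $x_0=2\sqrt{\lambda/n}$ and $x_1=2\sqrt{\lambda+\log n}$. Consider two trees.

- In the first, every leaf below $b$ has return $\gamma^d\sigma_bx_0$, and all other leaves have return $0$. The unique optimal action is $b$.
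- The second differs in a single leaf below $a$, whose return is raised to $\gamma^d(\sigma_bx_0+\sigma_ax_1)$. The unique optimal action is $a$.

Proposition 4.1(i), with $m=n$ for the first tree and $m=1$ for the second, gives $\eta\le e^{-\lambda}$ for both. For large $n$, both have $R\le x_0+x_1\le3\sqrt\lambda$. Thus both belong to $\mathcal C$.

Their observation laws differ only in one Gaussian mean, by at most $x_0+x_1$ standard deviations. By the Neyman–Pearson lemma, every rule errs on one of the two trees with probability at least
$$\bar\Phi\left(\frac{x_0+x_1}2\right)=\bar\Phi\left(\sqrt{\lambda/n}+\sqrt{\lambda+\log n}\right)=e^{-(1+o(1))\lambda/2}.\qquad∎$$
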